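\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\set}{\mathcal}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Approximation Thresholds for Nearest Neighbor Search\\ in a Finite Set of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian random projection preserves all principal angles in a finite set of subspaces, so the usual subspace distances can be compressed equally well. We show that they cannot be searched equally well, and we find the exact limit for two classical ones. For the geodesic distance on the Grassmann manifold, a $(\sqrt2+\varepsilon)$-approximate nearest neighbor among $L$ subspaces of any common dimension can be found in time polylogarithmic in $L$ after polynomial preprocessing. Under the Strong Exponential Time Hypothesis, every factor below $\sqrt2$ requires almost linear query time, whatever polynomial preprocessing is allowed. For the Procrustes distance the same transition occurs at $(1+1/\sqrt2)^{1/2}$. Under the same hypothesis, among all distances that depend continuously on the empirical distribution of the principal angles, only functions of the affinity can be searched to arbitrary accuracy.
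\end{abstract}

\section{Introduction}

The Johnson--Lindenstrauss (JL) Lemma \cite{JL} maps $L$ points to dimension $O(\varepsilon^{-2}\log L)$ while changing their distances by a factor of at most $1+\varepsilon$. One of its main consequences is algorithmic. For every fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximate nearest neighbor in Euclidean space can be found in time polylogarithmic in $L$ after polynomial preprocessing \cite{HIM,KOR}.

Many objects, such as the images of one face under varying light, are better modeled by subspaces than by points. Two $d$-dimensional subspaces of $\RR^N$ are compared through their principal angles $\theta_1,\dots,\theta_d$. Three standard choices \cite{EAS} are the projection $F$-norm distance, the Procrustes distance and the geodesic distance:
\begin{equation}\label{eq-three}
D^2=\sum_{i=1}^d\sin^2\theta_i,\qquad
D_{\rm P}^2=\sum_{i=1}^d 2(1-\cos\theta_i),\qquad
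D_{\rm G}^2=\sum_{i=1}^d\theta_i^2 .
\end{equation}
The first carries the same information as the affinity, ${\rm aff}^2=\sum_i\cos^2\theta_i=d-D^2$. The last is the Riemannian distance on the Grassmann manifold.

Li and Gu \cite{LG} introduced the Restricted Isometry Property (RIP) for a finite set of subspaces, which says that a Gaussian projection nearly preserves $D$. It is now known that dimension $O(\varepsilon^{-2}(d+\log L))$ suffices \cite{XLG}, and that every single principal angle is preserved as well \cite{JLG}.

\subsection{Motivation}

Subspaces are compressed in order to be compared cheaply. Projection lowers the cost of one comparison, but finding the subspace nearest to a query still takes $L$ comparisons. Does the algorithmic consequence of the JL Lemma carry over to subspaces, as the lemma itself does?

For $D$ it does, because $D$ is a Euclidean distance between projection matrices. For other distances the usual argument fails. It tabulates an answer for every rounded low-dimensional query, and a projected subspace still has about $d(d+\log L)/\varepsilon^2$ parameters. The exponent of the table therefore grows with $d$.

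One can instead search with $D$ and accept a loss, which is $\pi/2$ for the geodesic distance. No embedding into Hilbert space has smaller distortion, since the Grassmann manifold contains an isometric circle \cite{LM}. To our knowledge, no factor below $\pi/2$ was known to be achievable with an exponent independent of $d$, and no constant factor above $1$ was known to be hard.

\subsection{Main Contribution}

The answer lies strictly between these two values. Our lower bounds assume the Orthogonal Vectors Hypothesis (OVH), a consequence of the randomized Strong Exponential Time Hypothesis. Our algorithms are unconditional.

\begin{thm}\label{thm-main}
Consider nearest neighbor search under $D_{\rm G}$ among $L$ subspaces of $\RR^N$ of an arbitrary common dimension $d$.
\begin{enumerate}
\item For every $\varepsilon\in(0,1)$, the factor $\sqrt2+\varepsilon$ is achievable with preprocessing time and space $L^{O(1/\varepsilon^2)}\poly(N)$ and query time $\poly(N,\log L,1/\varepsilon)$.
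\item Assume OVH. For all constants $c<\sqrt2$, $K\ge1$ and $\xi>0$, the factor $c$ is not achievable with preprocessing time $O((LN)^K)$ and query time $O(N^KL^{1-\xi})$, even when $N=2d=O(\log L)$.
\end{enumerate}
\end{thm}

We prove matching bounds for a class of distances that also contains $D_{\rm P}$. They extend to the closest pair problem and to the rotation group. We also prove that, in a broad class of subspace distances, only functions of the affinity can be searched within every factor $c>1$ (Theorem \ref{thm-only}). Thus the distance chosen in \cite{LG} is singled out by computation, although it is not singled out by the RIP.

Both halves of Theorem \ref{thm-main} turn on one configuration. The reflections in two subspaces may anticommute, and then all principal angles equal $\pi/4$. They may also commute, with half of the angles equal to $0$ and half equal to $\pi/2$. The affinity is the same in the two cases, while the geodesic distances differ by the factor $\sqrt2$. The lower bound hides a hard search problem in this alternative. The algorithm rests on a trace inequality showing that, after suitable centering, inner products leave no larger ambiguity.

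\subsection{Related Works}

\subsubsection{Approximate nearest subspace search \cite{BHZ}}

Basri, Hassner and Zelnik-Manor map subspaces to points by means of their projection matrices. For subspaces of equal dimension this solves the problem for $D$, and gives the factors $\pi/2+\varepsilon$ for $D_{\rm G}$ and $\sqrt2+\varepsilon$ for $D_{\rm P}$. We use it to obtain a starting point. The structures in \cite{Magen,Mahabadi,MNSS} concern a different quantity, the distance between a point and a flat.

\subsubsection{Hardness of approximate nearest neighbor search \cite{ARW,Rub}}

Abboud, Rubinstein and Williams derive hardness of approximation from Merlin--Arthur communication protocols. Rubinstein applies this to Euclidean and other $\ell_p$ distances, obtaining a hard factor that tends to $1$ as the allowed exponent grows. We use his protocol and this reduction scheme. The new step is the encoding by subspaces, whose gap does not depend on the length of the messages.

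Related algebra has appeared elsewhere. Anticommuting matrices give tight NP-hardness for the noncommutative Grothendieck problem \cite{BRS}, and inner products modulo two can be computed by quantum protocols with very few clean qubits \cite{KL}.

\subsubsection{Data-dependent hashing \cite{AR,ANNRW}}

Andoni and Razenshteyn repeatedly recenter clusters of data and use their shrinking radius to measure progress. We borrow this idea and combine it with tables indexed by short sketches, as in \cite{KOR}. Andoni, Naor, Nikolov, Razenshteyn and Waingarten use data-dependent methods to search Schatten norms within a large constant factor. Their results do not identify a threshold.

\section{Problem Formulation}

For matrices, $\|\cdot\|$ and $\ip\cdot\cdot$ denote the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ is the operator norm, and $\{A,B\}=AB+BA$. We assume $L\ge2$.

\subsection{Principal angles and reflections}

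\begin{defi}
Let $U_1,U_2$ be orthonormal bases of two $d$-dimensional subspaces. The principal angles $\theta_i\in[0,\pi/2]$ are the arccosines of the singular values of $U_1^{\rm T}U_2$. Put
\[
s_i=\sin^2\theta_i,\qquad D^2=\sum_is_i,\qquad D_4=\sum_is_i^2 .
\]
The \emph{angle distribution} of the pair is the empirical distribution of $s_1,\dots,s_d$.
\end{defi}

We identify a subspace having orthonormal basis $U$ with its \emph{reflection} $2UU^{\rm T}-I$. If $R$ and $S$ are the reflections of two $d$-dimensional subspaces, the nonzero eigenvalues of $R-S$ are $\pm2\sin\theta_i$, taken over the nonzero angles \cite[Section I.5]{SS}. Hence
\begin{equation}\label{eq-traces}
D^2=\tfrac18\|R-S\|^2=\tfrac14(N-\tr RS),\qquad D_4=\tfrac1{32}\tr(R-S)^4 .
\end{equation}
Since $(R-S)^2=2I-\{R,S\}$, we also have, when $N=2d$,
\begin{equation}\label{eq-anti}
\text{the eigenvalues of }\tfrac12\{R,S\}\text{ are }1-2s_1,\dots,1-2s_d,\text{ each taken twice.}
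\end{equation}

\subsection{Two classes of distances}

\begin{defi}\label{def-spectral}
A \emph{distributional distance} has the form $\delta=w_d\Psi(\mu)$. Here $\mu$ is the angle distribution, $w_d>0$ depends only on $d$, and $\Psi$ is a nonnegative, weakly continuous function on the probability measures on $[0,1]$. The triangle inequality is not required. The distance is \emph{additive} if $\delta=(\sum_if(s_i))^{1/q}$ for some $q>0$ and some continuous $f\ge0$ with $f(0)=0$.
\end{defi}

\begin{defi}\label{def-regular}
A \emph{regular distance} is a metric of the form $\delta^2=\sum_is_i\,p(s_i)$, where $p:[0,1]\to(0,\infty)$ is continuous, convex, nondecreasing, differentiable at $\frac12$, and satisfies
\begin{equation}\label{eq-regular}
p(0)\le\kappa\left(p(\tfrac12)-p'(\tfrac12)\right),\qquad\text{where }\ \kappa:=\frac{p(1)}{p(\frac12)} .
\end{equation}
\end{defi}

\begin{lem}\label{lem-examples}
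The distances $D$, $D_{\rm P}$ and $D_{\rm G}$ are regular, with $\kappa=1$, $1+1/\sqrt2$ and $2$, respectively.
\end{lem}
\begin{proof}
See Appendix \ref{app-examples}.
\end{proof}

\subsection{Searching a finite set of subspaces}

\begin{defi}
In \emph{$c$-approximate search} we preprocess $d$-dimensional subspaces $S_1,\dots,S_L$ of $\RR^N$. For each fixed $d$-dimensional query $R$, with probability at least $2/3$ we must return some $S_j$ with $\delta(R,S_j)\le c\min_i\delta(R,S_i)$. The factor $c\ge1$ is \emph{tractable} if, for some constants $K\ge1$ and $\xi\in(0,1]$, this can be done with preprocessing time $O((LN)^K)$ and query time $O(N^KL^{1-\xi})$.
\end{defi}

In the Orthogonal Vectors problem we are given two sets of $L$ vectors in $\{0,1\}^m$, and must decide whether a vector of the first set and a vector of the second have disjoint supports. OVH states that for every $\xi>0$ there is a constant $c_0$ such that no randomized algorithm solves this problem for $m=c_0\log L$ in time $O(L^{2-\xi})$. It follows from the randomized Strong Exponential Time Hypothesis \cite{Williams}.

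We count arithmetic operations on real numbers, including square roots and Gaussian samples, and understand OVH in the same model. The hard reflections for regular distances have entries $0,\pm1$, so those lower bounds apply equally to the word RAM.

\section{Main Results}

We first estimate a regular distance by an inner product and build a data structure on this estimate. We then turn to the lower bounds. In Sections \ref{sec-est} and \ref{sec-search} a regular distance is fixed, and constants in $O(\cdot)$ may depend on $p$.

\subsection{Estimating a distance by an inner product}\label{sec-est}

Let $a+bs$ be the tangent line of $p$ at $\frac12$. Thus $b=p'(\frac12)\ge0$ and $a+b/2=p(\frac12)$.

\begin{lem}\label{lem-poly}
Put $\Gamma=\kappa\,(aD^2+bD_4-\frac b2D^2)$. Every pair of subspaces satisfies
\[
aD^2+bD_4\ \le\ \delta^2\ \le\ \Gamma\ \le\ \kappa\,\delta^2 .
\]
\end{lem}
\begin{proof}
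Convexity gives $a+bs\le p(s)$. The inequality $p(s)\le\kappa(a+bs-b/2)$ is an equality at $s=1$ and is \eqref{eq-regular} at $s=0$, so by convexity it holds on $[0,1]$. Multiply both inequalities by $s=s_i$ and sum. The last claim follows from the first and $b\ge0$.
\end{proof}

The obstacle is the term $\tr RSRS$ in $D_4$, in which the query and the data alternate. We cancel it by subtracting a square. Call a symmetric matrix $T$ with $\|T\|_{\rm op}\le1$ a \emph{center}. For a query $R$ and a data subspace $S$, write
\[
A=R-T,\qquad B=S-T,\qquad C=R-\tfrac12T,\qquad v(T)=N-\|T\|^2 .
\]
Define the \emph{score} and the \emph{defect} by
\begin{align}
\Lambda_T(R,S)&=aD^2+b\left(D_4-\tfrac1{32}\|\{C,B\}\|^2\right),\label{eq-score}\\
E_T(R,S)&=\ip HB+\tfrac14\left(v(T)-\|B\|^2\right),\qquad H=A-\{C^2-\tfrac14I,\,T\}.\label{eq-defect}
\end{align}

\begin{lem}\label{lem-key}
The following hold for every center $T$.
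\begin{enumerate}
\item $\Lambda_T\le\delta^2\le\Gamma\le\kappa\left(\Lambda_T+\frac b8E_T\right)$.
\item $\Lambda_T(R,S)=f_T(R)+g_T(S)+\ip{\phi_T(R)}{\psi_T(S)}$ for explicit polynomial maps, where $\phi_T,\psi_T$ take values in $\RR^{3N^2}$, $\|\phi_T(R)\|\le5\|A\|$ and $\|\psi_T(S)\|=O(\|B\|)$.
\item The matrix $H$ does not depend on $S$, and $\|H\|\le3\|A\|$.
\end{enumerate}
\end{lem}
\begin{proof}
See Section \ref{pf-key}.
\end{proof}

\begin{rem}
1) Both the score and the defect couple $R$ to $S$ only through an inner product, and the norm bounds do not involve $d$ or $N$. They can therefore be estimated from short sketches.
2) Where the defect is small, the score determines $\delta^2$ up to the factor $\kappa$.
3) The data are shifted by $T$ and the query by $T/2$. This asymmetry makes item 1 valid for every query, with no knowledge of how queries are distributed.
\end{rem}

\subsection{Search above the threshold}\label{sec-search}

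It remains to handle subspaces with a large defect. We show that they lie in a smaller ball, so that the center can be moved.

Fix $\eta\in(0,1)$ and put $\gamma=\eta^2/72$. Let $\set N$ be a finite set of reflections contained in a Frobenius ball of radius $r>0$. Every $T=\sum_j\lambda_jS_j\in\conv\set N$ is a center. Because $\|S_j\|^2=N$,
\begin{equation}\label{eq-variance}
v(T)=\sum_j\lambda_j\|S_j-T\|^2\le\sum_j\lambda_j\|S_j-M\|^2\quad\text{for every matrix }M .
\end{equation}
In particular $0\le v(T)\le r^2$. Define
\[
\set B(T)=\{S\in\set N:\ \|S-T\|^2\le v(T)+\gamma r^2\}.
\]
The next lemma is the standard Frank--Wolfe construction of an enclosing ball \cite{Clarkson}.

\begin{lem}\label{lem-center}
For every nonempty $\set B\subseteq\set N$, a deterministic polynomial-time procedure finds $T(\set B)\in\conv\set B$ with $\set B\subseteq\set B(T(\set B))$. This center can be computed from $r$ and a sequence of at most $34/\gamma$ members of $\set N$.
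\end{lem}
\begin{proof}
See Appendix \ref{app-center}.
\end{proof}

\begin{lem}\label{lem-progress}
Let $T\in\conv\set N$ and $\|R-T\|\le2r$. Suppose that $E_T(R,S)\ge\eta r^2$ for every $S$ in a set $\set B'\subseteq\set B(T)$. Then $v(T')\le v(T)-\gamma r^2$ for every $T'\in\conv\set B'$.
\end{lem}
\begin{proof}
See Section \ref{pf-progress}.
\end{proof}

\begin{thm}\label{thm-upper}
For a regular distance and $\varepsilon\in(0,1)$, $(\sqrt\kappa+\varepsilon)$-approximate search can be solved with preprocessing time and space $L^{O(1/\varepsilon^2)}\poly(N)$ and query time $\poly(N,\log L,1/\varepsilon)$.
\end{thm}
\begin{proof}
See Section \ref{pf-upper}.
\end{proof}

\begin{rem}
1) A Gaussian projection to dimension $n=O(\varepsilon^{-2}(d+\log L))$ preserves all principal angles among the data and a fixed query within $1\pm\varepsilon$, with high probability \cite{JLG}. For the distances in \eqref{eq-three}, projecting first reduces the query time to $O(Ndn)+\poly(n)$.
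2) Splitting the data into groups of size $L^{\Theta(\zeta\varepsilon^2)}$ gives space $L^{1+\zeta}$ and query time $L^{1-\Omega(\zeta\varepsilon^2)}$ for any fixed $\zeta\in(0,1)$, up to factors $\poly(N,\log L,1/\varepsilon)$.
\end{rem}

\subsection{Hardness below the threshold}

\begin{defi}
Take numbers $s_1,s_1',\dots,s_k,s_k'\in[0,1]$. Let $\mu_0$ be the empirical distribution of all $2k$ numbers, and $\mu_1$ that of the $k$ midpoints $(s_l+s_l')/2$. We call $(\mu_0,\mu_1)$ a \emph{midpoint pair}.
\end{defi}

The two distributions have the same mean, so affinity cannot tell them apart. However, an inner product modulo two of any length can switch between them.

\begin{lem}\label{lem-gadget}
For every midpoint pair and every $h\ge1$, there are subspaces $R_u,S_w$ of dimension $k2^h$ in $\RR^{k2^{h+1}}$, indexed by $u,w\in\mathbb F_2^h$ with $u\ne0$, such that the angle distribution of $(R_u,S_w)$ is $\mu_{u\cdot w}$.
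\end{lem}

\begin{thm}\label{thm-lower}
Assume OVH and let $\delta=w_d\Psi$ be a distributional distance. Let $\mu_{\rm near},\mu_{\rm far}$ be the members of a midpoint pair, in either order. If $c\ge1$ and
\[
c\,\Psi(\mu_{\rm near})<\Psi(\mu_{\rm far}),
\]
then the factor $c$ is not tractable. For each choice of $K$ and $\xi$, instances with $N=2d=O(\log L)$ suffice.
\end{thm}
\begin{proof}
Both statements are proved in Section \ref{pf-lower}.
\end{proof}

\subsection{Sharp thresholds and the role of affinity}

The \emph{basic pair} is the midpoint pair with $k=1$ and $(s_1,s_1')=(1,0)$. For a regular distance, $\delta^2/d$ equals $p(1)/2$ on $\mu_0$ and $p(\frac12)/2$ on $\mu_1$. The ratio is $\kappa$. Theorems \ref{thm-upper} and \ref{thm-lower} therefore match. Together with Lemma \ref{lem-examples}, they give Theorem \ref{thm-main} and the following statement.

\begin{cor}\label{cor-threshold}
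Assume OVH. For a regular distance, every factor above $\sqrt\kappa$ is tractable and no factor below $\sqrt\kappa$ is tractable. The threshold is $\sqrt2$ for $D_{\rm G}$ and $(1+1/\sqrt2)^{1/2}$ for $D_{\rm P}$.
\end{cor}

\begin{thm}\label{thm-only}
Assume OVH. If every factor $c>1$ is tractable for a distributional distance, then that distance is a function of $d$ and the affinity alone. For an additive distance, every factor $c>1$ is tractable if and only if the distance is a constant multiple of a power of $D$.
\end{thm}
\begin{proof}
See Section \ref{pf-only}.
\end{proof}

\begin{cor}\label{cor-more}
The following hold, with OVH assumed for the lower bounds.
\begin{enumerate}
\item For a regular distance, a $(\sqrt\kappa+\varepsilon)$-approximate closest pair among $L$ subspaces can be found in randomized time $L^{2-\Omega(\varepsilon^2)}\poly(N,\log L,1/\varepsilon)$. No factor below $\sqrt\kappa$ is achievable in time $L^{2-\xi}\poly(N)$ with $\xi>0$.
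\item Nearest neighbor search in the rotation group $SO(N)$, under its bi-invariant Riemannian distance, has threshold $\sqrt2$.
\item For $1\le q<\infty$, no factor below $2^{|1/2-1/q|}$ is tractable for $N\times N$ matrices under the Schatten $q$-norm.
\end{enumerate}
\end{cor}
\begin{proof}
See Section \ref{pf-more}.
\end{proof}

\begin{rem}
Item 3 separates the nuclear norm, for which factors below $\sqrt2$ are hard, from its commutative counterpart $\ell_1$, for which every factor above $1$ is tractable \cite{KOR}.
\end{rem}

\section{Proofs of the Main Results}

We use two published results and one standard estimate.

\begin{fact}[\cite{HIM,KOR}]\label{fact-ann}
For each constant $c>1$, a set of $L$ points in Euclidean $\RR^M$ can be preprocessed in time $\poly(L,M)$ so that a $c$-approximate nearest neighbor of any fixed query is found in time $\poly(M,\log L)$, with probability at least $0.9$.
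\end{fact}

\begin{fact}[{\cite[Theorem 3.1]{Rub}}]\label{fact-ma}
Let Alice and Bob hold $x,y\in\{0,1\}^m$, and let $2\le\tau\le m$. There is a polynomial-time protocol in which Alice receives a proof of $O(m\log\tau/\tau)$ bits, the players then toss $O(\log m)$ shared coins, Bob sends Alice $O(\tau\log\tau)$ bits, and Alice accepts or rejects. If $x$ and $y$ are orthogonal, some proof is always accepted. Otherwise every proof is accepted with probability at most $1/2$.
\end{fact}

\begin{lem}\label{lem-sketch}
Let $r>0$, $t\in(0,1)$, and let $g_1,\dots,g_n$ be independent standard Gaussian vectors. Define the sketch of a vector $x$ with $\|x\|\le10r$ to consist of the $n$ signs of $\ip{g_l}x$ and the integer $\lfloor\|x\|/(tr)\rfloor$. For fixed $x$ and $y$, one can estimate $\ip xy$ from the sketch, the $g_l$ and $y$, with error at most $11tr\|y\|$, except with probability $2e^{-\Omega(nt^2)}$.
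\end{lem}
\begin{proof}
See Appendix \ref{app-sketch}.
\end{proof}

\subsection{Proof of Lemma \ref{lem-key}}\label{pf-key}

\textbf{Step 1)} Put $W=\frac1{32}\|\{C,B\}\|^2\ge0$. Lemma \ref{lem-poly} gives $\Lambda_T\le\delta^2\le\Gamma$, and by definition
\[
\Gamma=\kappa\left(\Lambda_T+b\,(W-\tfrac12D^2)\right).
\]
For item 1 it therefore suffices to show $8(W-\frac12D^2)\le E_T$.

We have $\|\{C,B\}\|^2\le4\|CB\|^2=4\tr C^2B^2$. The identity $(T+B)^2=I$ gives $B^2=I-T^2-\{T,B\}$. Using \eqref{eq-traces} and $S=T+B$, we obtain
\begin{align}
8(W-\tfrac12D^2)&\le\tr C^2B^2-N+\tr RS\nonumber\\
&=\Big[\tr C^2(I-T^2)-N+\tr RT\Big]+\ip{R-\{C^2,T\}}{B}.\label{eq-split}
\end{align}

\textbf{Step 2)} We claim that the bracket is nonpositive. Work in an orthonormal eigenbasis of $T$, with eigenvalues $t_i\in[-1,1]$. Let $\rho_i\in[-1,1]$ be the diagonal entries of $R$ in this basis. Since $R^2=I$, the diagonal entries of $C^2$ are $1-\rho_it_i+t_i^2/4$. The bracket is the sum over $i$ of
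\begin{align*}
\left(1-\rho_it_i+\tfrac14t_i^2\right)(1-t_i^2)-1+\rho_it_i
&=-\tfrac14t_i^2\left(3-4\rho_it_i+t_i^2\right)\\
&\le-\tfrac14t_i^2(1-|t_i|)(3-|t_i|)\ \le\ 0 .
\end{align*}

For the last term of \eqref{eq-split}, note that $R-\{C^2,T\}=H+\frac12T$. Also $\|T+B\|^2=N$ gives $2\ip TB=v(T)-\|B\|^2$. That term is thus exactly $E_T$, which proves item 1.

\textbf{Step 3)} Put $J=\frac12\{T,B\}$, which does not depend on $R$. Since $C=A+\frac12T$, we have $\{C,B\}=\{A,B\}+J$. Moreover $R-S=A-B$. Expanding,
\begin{align*}
\tr(A-B)^4&=\tr A^4-4\tr A^3B+4\tr A^2B^2+2\tr ABAB-4\tr AB^3+\tr B^4,\\
\|\{C,B\}\|^2&=2\tr ABAB+2\tr A^2B^2+2\ip A{\{B,J\}}+\|J\|^2 .
\end{align*}
The alternating terms cancel in the difference. Hence the decomposition in item 2 holds with
\begin{align*}
f_T&=\tfrac a8\|A\|^2+\tfrac b{32}\tr A^4, &
\phi_T&=(A,\ A^2,\ A^3),\\
g_T&=\tfrac a8\|B\|^2+\tfrac b{32}(\tr B^4-\|J\|^2), &
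\psi_T&=\left(-\tfrac a4B-\tfrac b8B^3-\tfrac b{16}\{B,J\},\ \tfrac b{16}B^2,\ -\tfrac b8B\right).
\end{align*}
The operator norms of $A$, $B$ and $J$ are at most $2$. Therefore $\|\phi_T\|\le\sqrt{21}\,\|A\|$ and $\|\psi_T\|=O(\|B\|)$.

\textbf{Step 4)} As $C-\frac12R=\frac12A$ and $R^2=I$, we have
\[
C^2-\tfrac14I=\tfrac12CA+\tfrac14AR .
\]
Since $\|C\|_{\rm op}\le\frac32$, this matrix has Frobenius norm at most $\|A\|$. Item 3 now follows from \eqref{eq-defect}. \qed

\subsection{Proof of Lemma \ref{lem-progress}}\label{pf-progress}

Lemma \ref{lem-key} gives $\|H\|\le6r$. Set $\lambda=\eta/72$ and $M=T+2\lambda H$. For $S\in\set B'$, substitute for $\ip HB$ from \eqref{eq-defect} to get
\begin{align*}
\|S-M\|^2&=\|B\|^2-4\lambda\ip HB+4\lambda^2\|H\|^2\\
&=(1-\lambda)\|B\|^2+\lambda v(T)-4\lambda E_T+4\lambda^2\|H\|^2\\
&\le v(T)+(\gamma-4\lambda\eta+144\lambda^2)\,r^2\ =\ v(T)-\gamma r^2 .
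\end{align*}
Apply \eqref{eq-variance} to $T'$ with this $M$. \qed

\subsection{Proof of Theorem \ref{thm-upper}}\label{pf-upper}

Let $S^*$ be a nearest subspace to $R$ and put $\delta_*=\delta(R,S^*)$. We will return $\hat S$ satisfying
\begin{equation}\label{eq-goal}
\Gamma(R,\hat S)\le(\kappa+O(\eta))\,\delta_*^2 .
\end{equation}
Since $\delta^2\le\Gamma$, the theorem follows when $\eta$ is a small constant multiple of $\varepsilon$. By \eqref{eq-traces}, $\Gamma$ can be evaluated in time $O(N^3)$. If $L<1/\eta$, we simply minimize $\Gamma$ over the data, which suffices because $\Gamma\le\kappa\delta^2$. Assume from now on that $L\ge1/\eta$.

\textbf{Step 1) Locating the scale.} Recall that $p(0)D^2\le\delta^2\le p(1)D^2$, and put $\chi=1+\sqrt{p(1)/p(0)}$. By Fact \ref{fact-ann}, we find a data subspace $S_0$ with
\[
r_0:=\|R-S_0\|\le2\|R-S^*\|=O(\delta_*).
\]
From $\delta_*\le\delta(R,S_0)$ we get $\|R-S^*\|\le(\chi-1)r_0$, and so $\|S^*-S_0\|\le\chi r_0$.

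By binary search in a stored list, find the largest value $\rho$ of $\|S_j-S_0\|$ that is at most $\chi r_0$. Then $\|S^*-S_0\|\le\rho$. If $\rho\le\eta\chi r_0$, return $S_0$. In that case the triangle inequality gives $\delta(R,S_0)\le(1+O(\eta))\delta_*$, which implies \eqref{eq-goal}.

Otherwise let $r=2^l\rho$, where $l\ge0$ is the least integer with $r\ge\chi r_0$. Then $l\le\lceil\log_2(1/\eta)\rceil$ and $r=O(\delta_*)$. Put
\[
\set N=\{S_j:\ \|S_j-S_0\|\le r\}.
\]
This set contains $S^*$. For all $T\in\conv\set N$ and $S\in\set N$, both $\|R-T\|$ and $\|S-T\|$ are at most $2r$. There are only $L^{O(1)}$ possible pairs $(S_0,r)$, and we build the following structure in advance for each of them.

\textbf{Step 2) Nodes and sketches.} Enumerate the sequences allowed by Lemma \ref{lem-center}, and create a node for each resulting center $T\in\conv\set N$. There are $L^{O(1/\gamma)}$ nodes. Each node receives its own independent Gaussian vectors.

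At node $T$, the query computes the sketches of $\phi_T(R)$ and $H$. Both have norm at most $10r$, while $\psi_T(S)$ and $S-T$ have norm $O(r)$. Apply Lemma \ref{lem-sketch} with $t=\Theta(\eta)$ and $n=O(\eta^{-2}\log L)$, and take a union bound over $\set N$. The two sketches and the stored data then determine numbers $\hat\Lambda(S)$ and $\hat E(S)$ such that, with probability at least $1-\gamma/20$,
\begin{equation}\label{eq-accurate}
\big|\hat\Lambda(S)+f_T(R)-\Lambda_T(R,S)\big|\le\eta r^2,\qquad
\big|\hat E(S)-E_T(R,S)\big|\le\eta r^2
\end{equation}
for all $S\in\set N$. The pair of sketches takes at most $L^{O(1/\eta^2)}$ values.

\textbf{Step 3) Tables.} For each node and each possible value of the pair of sketches, form
\[
\set B'=\{S\in\set B(T):\ \hat E(S)>2\eta r^2\}.
\]
Store two items, omitting either one if the relevant set is empty:
\begin{itemize}
\item a \emph{candidate}, which minimizes $\hat\Lambda$ over $\set B(T)\setminus\set B'$;
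\item a \emph{pointer} to the node $T(\set B')$.
\end{itemize}
The query starts at the node $T(\set N)$ and follows pointers, visiting at most $1/\gamma+1$ nodes. Among the candidates it meets, it returns one with the smallest $\Gamma$.

The preprocessing time and space are $L^{O(1/\eta^2)}\poly(N)$. Each visited node costs $O(N^3+nN^2)$ operations.

\textbf{Step 4) Correctness.} If \eqref{eq-accurate} holds at a node, every member of $\set B'$ has defect at least $\eta r^2$. By Lemma \ref{lem-progress}, following the pointer lowers $v$ by at least $\gamma r^2$. Thus, as long as \eqref{eq-accurate} has held, the next node has not been visited before, and its Gaussian vectors are independent of the walk so far. It follows that \eqref{eq-accurate} holds at all visited nodes with probability at least $1-(1/\gamma+1)\gamma/20\ge0.9$. Since $0\le v\le r^2$, the walk then reaches an entry without a pointer within the allowed number of nodes.

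The first node satisfies $S^*\in\set B(T)$. Consider the last visited node with this property. There $S^*\notin\set B'$, since otherwise Lemma \ref{lem-center} would put $S^*$ in the ball of the next node. The candidate $S$ at this node therefore exists, and \eqref{eq-accurate} gives
\[
E_T(R,S)\le3\eta r^2,\qquad
\Lambda_T(R,S)\le\Lambda_T(R,S^*)+2\eta r^2\le\delta_*^2+2\eta r^2 .
\]
Item 1 of Lemma \ref{lem-key} and $r=O(\delta_*)$ yield \eqref{eq-goal} for $S$, and hence for the returned candidate. Including Step 1, the success probability is at least $0.8$. \qed

\subsection{Proof of Lemma \ref{lem-gadget} and Theorem \ref{thm-lower}}\label{pf-lower}

\textbf{Step 1) The subspaces.} On the space with orthonormal basis $(e_z)_{z\in\mathbb F_2^h}$, consider the real Pauli matrices
\[
X_ue_z=e_{z+u},\qquad Z_we_z=(-1)^{w\cdot z}e_z .
\]
They are symmetric involutions, and $X_uZ_w=(-1)^{u\cdot w}Z_wX_u$. Also $\tr X_uZ_w=0$ when $u\ne0$. Let
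$\sigma_x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and
$\sigma_z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$.

First take $k=1$. Write $s_1=\sin^2\theta$ and $s_1'=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$, and set $\alpha=\theta+\theta'$, $\beta=\theta-\theta'$. Define
\[
R_u=\cos\alpha\ \sigma_z\otimes I+\sin\alpha\ \sigma_x\otimes X_u,\qquad
S_w=\cos\beta\ \sigma_z\otimes I+\sin\beta\ \sigma_x\otimes Z_w .
\]
Because $\sigma_x$ and $\sigma_z$ anticommute, these are symmetric involutions of trace zero. They are thus reflections of subspaces of half the ambient dimension, and
\[
\tfrac12\{R_u,S_w\}=\cos\alpha\cos\beta\ I+\sin\alpha\sin\beta\ I\otimes\tfrac12\{X_u,Z_w\}.
\]
If $u\cdot w=1$, this is the scalar $\cos\alpha\cos\beta=1-(s_1+s_1')$. If $u\cdot w=0$, then $X_uZ_w$ is a symmetric involution of trace zero. The eigenvalues are then $\cos(\alpha+\beta)=1-2s_1$ and $\cos(\alpha-\beta)=1-2s_1'$, with equal multiplicities.

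By \eqref{eq-anti}, this proves Lemma \ref{lem-gadget} for $k=1$. For general $k$, take the direct sum of the $k$ constructions.

\textbf{Step 2) The protocol.} Suppose that $c$ is tractable with constants $K$ and $\xi$, and put $\xi'=\xi/(2K)\le\frac12$. Let $c_0$ be the constant that OVH provides for the exponent $2-\xi'/4$. Take an Orthogonal Vectors instance with $m=c_0\log L$. By continuity of $\Psi$, there is $q_0\in(0,1)$ such that
\begin{equation}\label{eq-gap}
\Psi\big(q\mu_{\rm near}+(1-q)\mu_{\rm far}\big)>c\,\Psi(\mu_{\rm near})\qquad\text{for }0\le q\le q_0 .
\end{equation}

Use Fact \ref{fact-ma} with a constant $\tau$ so large that there are at most $L^{\xi'/2}$ proofs. Repeat the verification a constant number of times with the same proof, so that a nonorthogonal pair is accepted with probability at most $q_0/2$. Bob's combined message lies in a set $\Sigma$ of constant size.

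Sample independent coin strings $\omega_1,\dots,\omega_n$ for the repeated protocol, where $n=O(q_0^{-2}\log L)$. By Hoeffding's inequality and a union bound over at most $L^3$ triples, the following holds with probability $1-o(1)$: for every nonorthogonal pair and every proof, at most $q_0n$ of the strings lead to acceptance.

\textbf{Step 3) The encoding.} Fix a proof and put $h=|\Sigma|+1$. For a vector $y$ of Bob, let $w_j(y)\in\mathbb F_2^h$ be the indicator of the message he sends on $\omega_j$, followed by a $0$. For a vector $x$ of Alice, let $u_j(x)$ be the indicator of a set of messages, followed by a $1$. This set consists of the messages she accepts on $\omega_j$ if $\mu_{\rm near}=\mu_1$, and of those she rejects if $\mu_{\rm near}=\mu_0$. Define
\[
R(x)=\bigoplus_{j=1}^nR_{u_j(x)},\qquad S(y)=\bigoplus_{j=1}^nS_{w_j(y)} .
\]
Here $N=2d=nk2^{h+1}=O(\log L)$. By Lemma \ref{lem-gadget}, block $j$ has angle distribution $\mu_{\rm near}$ if Alice accepts on $\omega_j$, and $\mu_{\rm far}$ otherwise.

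An orthogonal pair, with its correct proof, is therefore at distance $w_d\Psi(\mu_{\rm near})$. By \eqref{eq-gap}, every nonorthogonal pair is more than $c$ times as far apart.

\textbf{Step 4) The running time.} For each proof, split the subspaces $S(y)$ into groups of size $g=\lceil L^{1/(2K)}\rceil$, padding the last group by repetition, and preprocess each group. Query every $R(x)$ in every group, and test directly whether the returned vector is orthogonal to $x$.

Suppose that an orthogonal pair $(x,y)$ exists. For its correct proof, the query $R(x)$ in the group of $y$ succeeds with probability at least $2/3$, and by Step 3 it then returns a vector orthogonal to $x$. There are no false positives. Up to powers of $\log L$, the total time is
\[
L^{\xi'/2}\left(\frac Lg\,g^K+L\cdot\frac Lg\,g^{1-\xi}\right)=O\big(L^{2-\xi'/2}\big).
\]
This contradicts the choice of $c_0$. Finally $N=O(\log g)$, as claimed. \qed

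\subsection{Proof of Theorem \ref{thm-only}}\label{pf-only}

Suppose that every factor above $1$ is tractable. By Theorem \ref{thm-lower}, $\Psi$ takes the same value on the two members of every midpoint pair.

Let $\mu$ be the empirical distribution of $s_1,\dots,s_d$. Form a midpoint pair from all $d^2$ ordered pairs $(s_i,s_j)$. Its first member is $\mu$. Its second member is the law of the average of two independent samples from $\mu$, which is again an empirical distribution. Iterating, $\Psi(\mu)$ equals the value of $\Psi$ at the law of the average of $2^l$ samples, for every $l$.

These laws converge weakly to the unit mass at the mean $D^2/d$. By continuity, $\Psi(\mu)$ depends only on $D^2/d=1-{\rm aff}^2/d$.

For an additive distance, the midpoint pairs with $k=1$ give $f(s)+f(s')=2f(\frac{s+s'}2)$ for all $s,s'$. A continuous solution with $f(0)=0$ is linear, so $\delta$ is a multiple of $D^{2/q}$. The converse follows from \eqref{eq-traces} and Fact \ref{fact-ann}. \qed

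\subsection{Proof of Corollary \ref{cor-more}}\label{pf-more}

\textbf{1)} Split the data into groups of size $L^{\Theta(\varepsilon^2)}$, small enough that Theorem \ref{thm-upper} preprocesses each group in time $L^{1/2}\poly(N)$. Query every subspace in every group other than its own, and also list all pairs within each group. Return the pair found with the smallest $\Gamma$. If a closest pair lies within one group, Lemma \ref{lem-poly} gives the guarantee. Otherwise it follows from \eqref{eq-goal} for a single query.

For the lower bound, use Section \ref{pf-lower} with the basic pair, so that $R_u=\sigma_x\otimes X_u$ and $S_w=\sigma_x\otimes Z_w$. Choose $q_0$ with $(1-q_0)\kappa>c^2$. We must also keep subspaces on the same side far apart.

Choose a constant $\ell$ with $2^{-\ell}\le q_0/2$ and add $2\ell$ coordinates to the binary vectors. Extend each $u_j(x)$ by $\ell$ independent random bits followed by $\ell$ zeros. Extend each $w_j(y)$ by $\ell$ zeros followed by $\ell$ independent random bits. The inner products $u_j(x)\cdot w_j(y)$ are unchanged. By Hoeffding's inequality, with probability $1-o(1)$ any two items on the same side have different binary vectors in at least $(1-q_0)n$ blocks.

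In such a block the two reflections commute, and their product is $I\otimes X_{u+u'}$ or $I\otimes Z_{w+w'}$, which has trace zero. The block therefore has angle distribution $\mu_0$. Consequently every pair, apart from the orthogonal pairs on opposite sides, satisfies
\[
\delta^2\ge(1-q_0)\,\tfrac d2\,p(1)>c^2\,\tfrac d2\,p(\tfrac12).
\]
For a correct proof, a $c$-approximate closest pair of the $2L$ subspaces must thus be an orthogonal pair. Taking $\tau$ so large that there are at most $L^{\xi/2}$ proofs contradicts OVH.

\textbf{2)} Up to normalization, the distance between rotations $O,O'$ is $(\sum_j\varphi_j^2)^{1/2}$, where $e^{{\rm i}\varphi_j}$ with $|\varphi_j|\le\pi$ are the eigenvalues of $O^{\rm T}O'$. Map $O$ to its graph $\{(x,Ox)\}\subset\RR^{2N}$. The cosines of the principal angles between two graphs are the singular values of $(I+O^{\rm T}O')/2$, namely $\cos(\varphi_j/2)$. The map therefore halves all distances, and Theorem \ref{thm-upper} applies.

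Conversely, the reflections in the hard instances have determinant $(-1)^d=1$, since $d$ is even. By \eqref{eq-anti}, their distance as rotations is $\sqrt8\,D_{\rm G}$.

\textbf{3)} The Schatten $q$-norm of $R-S$ is $2(2\sum_is_i^{q/2})^{1/q}$, which is an additive distance. Its values on the basic pair are proportional to $2^{-1/q}$ and $2^{-1/2}$. Apply Theorem \ref{thm-lower}. \qed

\section{Numerical verification}\label{sec-num}

No simulations are used. The only numerical condition in the proofs is \eqref{eq-regular}, and the table checks it in closed form.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
 & $D$ & $D_{\rm P}$ & $D_{\rm G}$\\
\midrule
$p(0)$ & $1$ & $1$ & $1$\\
$p(\frac12)$ & $1$ & $4-2\sqrt2$ & $\pi^2/8$\\
$p(1)$ & $1$ & $2$ & $\pi^2/4$\\
$p'(\frac12)$ & $0$ & $6\sqrt2-8$ & $\pi-\pi^2/4$\\
$\kappa\,(p(\frac12)-p'(\frac12))$ & $1$ & $4-2\sqrt2\approx1.172$ & $\frac34\pi^2-2\pi\approx1.119$\\
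\midrule
factor from searching with $D$ & $1$ & $1.414$ & $1.571$\\
threshold $\sqrt\kappa$ & $1$ & $1.307$ & $1.414$\\
\bottomrule
\end{tabular}
\end{center}

One can also check that Lemma \ref{lem-key} is tight on the hard instances. Take $T=0$, $R=\sigma_x\otimes X_u$ and $S=\sigma_x\otimes Z_w$ with $u\ne0$. Then $D^2=d/2$ and $E_T=0$. The pair $(D_4,W)$ equals $(d/4,0)$ when the reflections anticommute and $(d/2,d/4)$ when they commute. The score is $\frac d2p(\frac12)$ in both cases, while $\delta^2$ equals $\Lambda_T$ in the first and $\kappa\Lambda_T$ in the second.

\section{Conclusion}

Random projection preserves all principal angles, but under OVH the affinity is the only continuous statistic of their distribution that can be searched to arbitrary accuracy. For the geodesic and Procrustes distances we found the exact factor at which the query time jumps from polylogarithmic to almost linear in $L$.

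We have not settled the behavior at the threshold itself, or the exact thresholds of distances that are not regular. The largest principal angle and determinant-based distances such as the Binet--Cauchy distance fall outside Definition \ref{def-spectral}.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem-examples}}\label{app-examples}

The distance $D$ is Euclidean, and $D_{\rm G}$ is Riemannian. The distance $D_{\rm P}=\min_{O\in O(d)}\|U_1-U_2O\|$ is the quotient of a Euclidean metric by a compact group of isometries \cite{EAS}. So all three are metrics. Their functions $p$ are, for $D$, $D_{\rm P}$ and $D_{\rm G}$ in this order,
\[
1,\qquad \frac{2(1-\sqrt{1-s})}{s},\qquad \left(\frac{\arcsin\sqrt s}{\sqrt s}\right)^2 .
\]
The Taylor series of $1-\sqrt{1-s}$ and of $\arcsin$ have nonnegative coefficients and converge at $1$. Each $p$ is therefore continuous, convex and nondecreasing on $[0,1]$.

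With $f(s)=sp(s)$, we have $p'(\frac12)=2(f'(\frac12)-p(\frac12))$, and $f'(\frac12)$ equals $1$, $\sqrt2$ and $\pi/2$, respectively. This gives the entries of the table in Section \ref{sec-num}, and hence \eqref{eq-regular}. \qed

\subsection{Proof of Lemma \ref{lem-center}}\label{app-center}

Start with $T$ equal to the first member of $\set B$. Let $S$ be a member of $\set B$ farthest from $T$, and put
\[
\Delta=\big(\|S-T\|^2-v(T)\big)/r^2\le4 .
\]
If $\Delta\le\gamma$, stop; then $\set B\subseteq\set B(T)$. Otherwise replace $T$ by $(1-\lambda)T+\lambda S$ with $\lambda=\Delta/8$, and repeat. The output is determined by $r$ and the sequence of chosen members. Each step increases $v$, because
\[
v\big((1-\lambda)T+\lambda S\big)=v(T)+\lambda\Delta r^2-\lambda^2\|S-T\|^2\ge v(T)+\tfrac1{16}\Delta^2r^2 .
\]

Let $z=(\max_{\conv\set B}v-v(T))/r^2\in[0,1]$. Taking $M=T$ in \eqref{eq-variance} shows that $z\le\Delta$. Each step thus lowers $z$ by at least $\max(z,\gamma)^2/16$. In particular $1/z$ rises by at least $1/16$ while $z$ is positive, so $z\le\gamma$ after $\lceil16/\gamma\rceil$ steps. At most $16/\gamma$ further steps are possible. The sequence therefore has at most $32/\gamma+2\le34/\gamma$ members. \qed

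\subsection{Proof of Lemma \ref{lem-sketch}}\label{app-sketch}

We use the linear estimator of one-bit compressed sensing \cite{PV}. Put
\[
\hat m=tr\lfloor\|x\|/(tr)\rfloor,\qquad
Y=\sqrt{\frac\pi2}\cdot\frac1n\sum_{l=1}^n\sign(\ip{g_l}x)\,\ip{g_l}y ,
\]
and output $\hat mY$. This is exact if $x=0$. Otherwise, decomposing $y$ along $x$ and $x^\perp$ gives $\mathbb EY=\ip xy/\|x\|$.

The summands are independent and have absolute value $|\ip{g_l}y|$, so their sub-Gaussian norm is $O(\|y\|)$. Hence $|Y-\mathbb EY|\le t\|y\|$ except with probability $2e^{-\Omega(nt^2)}$. On this event,
\[
|\hat mY-\ip xy|\le\hat m\,|Y-\mathbb EY|+\big|\hat m-\|x\|\big|\,|\mathbb EY|\le11tr\|y\| .
\]
This proves the lemma. \qed

\end{document}
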